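# Momentum Destroys and Restores Plasticity in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network loses plasticity when earlier training makes it slower at fitting new tasks of unchanged difficulty. Deep diagonal linear networks have been put forward as a model which is immune to this. We show that their immunity depends on the optimiser, through the ratio $\lambda=\gamma/(1-\beta)^2$ formed from the step size $\gamma$ and the momentum parameter $\beta$. Gradient flow fits every task within a fixed time. For every small $\lambda>0$ and at every depth, gradient descent with or without momentum instead needs a number of steps that grows exponentially as the targets keep changing sign. For the two-layer momentum flow with whitened features, we compute the growth factor. On targets of magnitude $y$, it peaks at $1+\sqrt2$ when $\lambda y=1/4$ and falls below $1$ when $\lambda y>3/4$. This yields a sharp phase transition, beyond which training repairs lost plasticity without resets, injected noise or regularisation.

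## 1 Introduction

Networks trained on a long sequence of tasks often become worse at learning, even if the tasks do not become harder (Lyle et al., 2023; Dohare et al., 2024). This *loss of plasticity* is a basic obstacle in continual learning. Common remedies reinitialise, perturb or regularise the weights (Ash and Adams, 2020; Dohare et al., 2024).

Its cause is less clear. Many explanations blame the nonlinearity, for instance dead or saturated units. In support of this view, Lewandowski et al. (2025) argue that gradient descent on deep linear networks avoids the configurations in which trainability is lost. They analyse diagonal networks and give experiments for general ones. This raises a concrete question. *Is there a number of steps per task with which a deep diagonal linear network keeps fitting bounded, well-conditioned tasks forever?*

We show that for small step sizes the answer is no. The landscape is not at fault, since gradient flow succeeds on the same tasks. The optimiser slowly erodes a quantity that gradient flow conserves. The erosion lengthens later tasks, and longer tasks erode more. Moderate momentum strengthens this feedback, whereas large momentum reverses it.

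### 1.1 Main Contributions

- For momentum gradient flow on two-layer networks with whitened features, we find the factor by which one sign reversal multiplies the logarithm of the layer imbalance, and hence the time needed for the next reversal (Theorem 1).
- We deduce a sharp threshold in $\lambda$. Below it, a nearly balanced network slows down exponentially. Above it, the network recovers in logarithmically many tasks (Theorem 2).
- For the discrete algorithm with small $\lambda$, any depth and arbitrary smooth strongly convex tasks, we prove an exponential lower bound on the training time (Theorem 3). Under any fixed budget, the loss of plasticity is permanent (Theorem 4).

### 1.2 Related Works

**Theory of Plasticity.** The closest work is that of Lewandowski et al. (2025). Their Theorem 2 states that a deep diagonal network converges on a sequence of tasks under the single-task conditions of Arora et al. (2019), and they conclude that such networks do not lose trainability. The statement contains no bound that is uniform over tasks, and our Theorems 3 and 4 show that the conclusion fails when targets change sign. Joudaki et al. (2025) describe invariant manifolds which trap gradient descent. Wang et al. (2026) show that common diagnostics of plasticity can mislead, and arXiv:2612.25645 studies the effect of width. We know of no earlier theorem in which momentum decides between losing and regaining plasticity.

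**Imbalance between Layers.** Gradient flow conserves the imbalance between layers (Du et al., 2018), which governs the implicit bias of diagonal networks (Woodworth et al., 2020). Noise and finite steps shrink it (Pesme et al., 2021; Even et al., 2023), and gradient noise can attract the iterates to invariant sets (Chen et al., 2023). On a single task, Papazov et al. (2024) identify the role of $\lambda$ and prove that momentum shrinks the imbalance as long as it never vanishes. We use their identity for the drift of the imbalance and their logarithmic recursion, which builds on Even et al. (2023).

**Passage near Saddles.** O'Neill and Wright (2019) compute how fast momentum leaves a quadratic saddle. Comparing the contracting and expanding rates at a saddle is classical in the study of heteroclinic cycles (Krupa and Melbourne, 1995). Our formula (5) has the form of the saddle-focus return map of Shilnikov (1965).

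## 2 Continual Training of Diagonal Linear Networks

**Network.** A network of depth $L\ge2$ has weights $w=(u^1,\dots,u^L)\in(\mathbb R^d)^L$ and predictor $\theta=u^1\odot\dots\odot u^L$. We assume that in each coordinate the initial weights have distinct absolute values, as holds almost surely for Gaussian weights. We relabel them so that $|u^1_i|<\dots<|u^L_i|$. The *imbalances* are the differences $(u_i^m)^2-(u_i^l)^2$ for $l<m$.

**Tasks.** Task $j$ has a $\mu$-strongly convex, $M$-smooth loss $\mathcal L_j(\theta)$ with minimum $0$ at $\theta_j^\star$, where $0<a\le|\theta^\star_{j,i}|\le b$ for all $i$. The main example is the excess risk of least squares with well-conditioned features. We fix $\varepsilon\in(0,a/2]$ and call task $j$ *fitted* if $\|\theta-\theta_j^\star\|_2\le\varepsilon$ when it ends. It *reverses* coordinate $i$ if $\theta^\star_{j,i}\theta^\star_{j-1,i}<0$.

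**Algorithms.** Let $F(w)$ be the loss of the current task. Momentum gradient descent (Polyak, 1964), with $\gamma>0$ and $\beta\in[0,1)$, is
$$w_{k+1}=w_k-\gamma\nabla F(w_k)+\beta(w_k-w_{k-1}),\qquad w_{-1}=w_0.\tag{MGD}$$
It is a discretisation, with time step $\eta=\gamma/(1-\beta)$, of momentum gradient flow (Kovachki and Stuart, 2021; Papazov et al., 2024):
$$\lambda\ddot w+\dot w+\nabla F(w)=0,\qquad \lambda=\frac{\gamma}{(1-\beta)^2}.\tag{MGF}$$

Gradient flow is the case $\lambda=0$, and it never loses plasticity.

**Proposition 1.** *There is a time budget with which gradient flow fits every task of every sequence.*

*Proof.* The imbalances are conserved. Let $\Delta_{\min}>0$ be the smallest one. We have $\dot\theta_i=-K_i\,\partial_i\mathcal L_j$, where
$$K_i=\sum_l\prod_{m\ne l}(u^m_i)^2\ge\prod_{m\ge2}(u_i^m)^2\ge\Delta_{\min}^{L-1}.$$
Hence $\mathcal L_j$ decays exponentially at rate at least $2\mu\Delta_{\min}^{L-1}$. Its initial value is bounded uniformly in $j$ if the previous task was fitted. ∎

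## 3 A Phase Transition for Momentum Gradient Flow

In this section $L=2$ and $\mathcal L_j(\theta)=\frac12\|\theta-\theta_j^\star\|^2$, which corresponds to whitened features. The coordinates decouple, so we take $d=1$ and write $\theta=uv$. The targets alternate in sign: $\theta_j^\star=(-1)^jy_j$ with $y_j\in[a,b]$. The network starts at a solution of task $0$. Each task is started at rest and run to convergence.

**Definition.** The *fitting time* $t_j$ is the supremum of the times in task $j$ at which $|\theta-\theta^\star_j|>\varepsilon$. The *damage* at the end of task $j$ is
$$D_j=\log\frac1{|u^2-v^2|}.$$
If the flow fails to reach a minimiser, or ends with $u^2=v^2$, then $D_j$ and all later damages and fitting times are set to $+\infty$.

Gradient flow keeps the damage constant. For example, it has damage $2\log(1/\alpha)$ when initialised at $(u,v)=(\alpha,0)$.

### 3.1 Effect of One Reversal

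Define
$$r(y)=\frac{\sqrt{1+4\lambda y}-1}{2\lambda},\qquad \kappa(s)=\frac{1-\sqrt{\max(1-4s,0)}}{\sqrt{1+4s}-1}.$$

**Theorem 1.** *Fix $\lambda,\xi>0$. There are $D_*,C,c>0$ such that the following holds whenever $D_*\le D_{j-1}<\infty$.*

*(i) For all $y_{j-1},y_j\in[a,b]$, the flow converges to a minimiser of task $j$, and*
$$\Big|t_j-\frac{D_{j-1}}{r(y_j)}\Big|\le C,\qquad D_j\ge e^{-\xi}\kappa(\lambda y_j)D_{j-1}.$$

*(ii) If $\lambda a>1/4$, then $D_j\le e^{\xi}\kappa(\lambda y_j)D_{j-1}$ for all $y_j\in[a,b]$ outside a set, depending on the starting point, of Lebesgue measure at most $CD_{j-1}^{-c}$. If $\lambda b\le1/8$, the same bound holds for all $y_j$.*

**Shape of the Factor.** Near zero, $\kappa(s)=1+2s+O(s^2)$, so any small amount of inertia is harmful. The factor increases to $1+\sqrt2$ at $s=1/4$ and then decreases to $0$. It exceeds $1$ exactly when $s<3/4$.

### 3.2 Long Sequences of Tasks

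Let $y_1,y_2,\dots$ be i.i.d. with a bounded density on $[a,b]$, and set $\Gamma=\mathbb E\log\kappa(\lambda y_1)$.

**Theorem 2.**

*(i) Loss. If $\Gamma>0$, then with probability tending to $1$ as $D_0\to\infty$,*
$$\liminf_{j\to\infty}\frac{\log t_j}{j}\ge\Gamma .$$
*If $\lambda b<3/4$ and $D_0$ is large enough, then $t_j$ grows at least exponentially for every sequence $(y_j)$ in $[a,b]$.*

*(ii) Recovery. If $\Gamma<0$ and $\lambda a>1/4$, there are $t_*,C,c>0$ with the following properties. For all $D_0\ge B\ge1$, with probability at least $1-CB^{-c}$, the damage falls below $B$ within $\lceil 2\log(D_0)/|\Gamma|\rceil$ tasks. For every finite $D_0$, almost surely all $t_j$ are finite and $t_j\le t_*$ infinitely often.*

**Corollary 1.** *If $b<3a$, there is a threshold $\lambda_c\in[\frac3{4b},\frac3{4a}]$ such that (i) applies for all $0<\lambda<\lambda_c$ and (ii) applies for all $\lambda>\lambda_c$.*

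*Proof.* We have $\Gamma>0$ for $\lambda<3/(4b)$ and $\Gamma<0$ for $\lambda>3/(4a)$. For $\lambda\ge3/(4b)$ we have $\lambda a>1/4$, so $\Gamma$ is continuous and strictly decreasing there. ∎

**Limitations.** The threshold is proved for the flow, with whitened features and alternating signs. Above it, we prove fast recovery and infinitely many returns to fast learning, but we do not bound the long-run fraction of slow tasks.

### 3.3 Sketch of Proof

Write $\theta=p^2-q^2$ with $p=(u+v)/2$ and $q=(u-v)/2$. At a negative target, $q$ is of order one and $|p|\approx e^{-D}$. When the target becomes $y>0$, the trajectory falls towards the saddle at the origin. There $p$ grows at rate $r$, so it needs time $D/r$ to escape. Meanwhile $q$ decays at rate $\rho=\kappa r$ and reaches size $e^{-\kappa D}$.

Gradient flow has $\rho=r$. A little inertia slows the growth and speeds up the decay. With more inertia, $q$ oscillates and $\rho=1/(2\lambda)$, which eventually falls below $r$. The main difficulty is that an oscillating $q$ may freeze near one of its zeros. We control this through an asymptotic formula for its phase and a zero-counting argument.

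## 4 Momentum Gradient Descent on General Tasks

We return to (MGD), arbitrary depth and the general tasks of Section 2. The momentum is carried over from one task to the next. The constants $\lambda_0,c>0$ below depend only on $L,d,\mu,M,a,b$ and $w_0$. Plain gradient descent is included, with $\lambda=\eta=\gamma$.

Divide the tasks $j\ge2$ into consecutive *rounds*, in each of which every coordinate is reversed at least once. If all signs alternate, a round is one task. With independent uniform signs, it has $O(\log 2d)$ tasks on average.

**Theorem 3.** *Let $0<\lambda\le\lambda_0$. If task $1$ and all tasks of the first $N$ rounds are fitted, then round $N$ takes at least $(c/\eta)\,e^{c\lambda N}$ steps.*

A budget of $\tau$ steps per round is thus exhausted after $O(\lambda^{-1}\log(2+\eta\tau))$ rounds. The next theorem shows that the failure persists.

**Theorem 4.** *Let $0<\lambda\le\lambda_0$ and train each task for $\tau$ steps, with $\tau$ arbitrary. For every task sequence, only finitely many fitted tasks have a target whose sign vector differs from that of the predictor at the start of the task. If each target's sign vector is uniform given the earlier tasks, then almost surely*
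$$\limsup_{N\to\infty}\frac1N\,\#\{j\le N:\text{ task } j\text{ is fitted}\}\le2^{-d}.$$

For gradient flow with a large enough budget, this fraction is $1$. The limits of small step size and of many tasks therefore do not commute.

## 5 Conclusion

Diagonal linear networks lose plasticity although they have no nonlinearity, no gradient noise and no spurious local minima. The cause is a feedback between training time and the erosion of the layer imbalance. In the two-layer flow, the sign of this feedback is set by the ratio of two rates at a saddle, and enough momentum changes it. It remains open to prove recovery for the discrete algorithm and to determine how much of this mechanism survives in fully connected networks.

## Organisation of the Appendix

Appendix A collects basic facts about the flow. Appendix B proves Theorems 1 and 2, and Appendix C proves Theorems 3 and 4. The positive constants $c,C$ may change from line to line. In Appendices A and B they may depend on $\lambda$. In Appendix C they do not depend on $\gamma$ or $\beta$.

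## A Reparametrisation and Preliminaries

With $p=(u+v)/2$ and $q=(u-v)/2$, we have $\theta=p^2-q^2$ and $\Delta:=u^2-v^2=4pq$. For a target $y$, (MGF) becomes
$$\lambda\ddot p+\dot p=(y-\theta)p,\qquad\lambda\ddot q+\dot q=-(y-\theta)q.\tag{1}$$
The system is invariant under $p\mapsto-p$, under $q\mapsto-q$, and under $(p,q,y)\mapsto(q,p,-y)$. So it suffices to study a target $y>0$ and a start at rest from
$$p(0)=\delta>0,\qquad q(0)=\sqrt{y_0+\delta^2}.\tag{2}$$

The energy $E=\frac12(\theta-y)^2+\lambda(\dot p^2+\dot q^2)$ satisfies $\dot E=-2(\dot p^2+\dot q^2)=-(\dot u^2+\dot v^2)$. In particular, $|\theta-y|\le y+y_0$ at all times.

**Lemma 1.** *Fix $y>0$ and a minimiser, viewed as a state at rest. For all nearby initial states and targets, $\zeta=(\theta-y,\dot p,\dot q)$ satisfies $|\zeta(t)|\le Ce^{-ct}|\zeta(0)|$. The flow converges to a minimiser which depends analytically on the initial state and the target.*

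*Proof.* By (1), $\dot\zeta=H(p,q)\zeta$ for a matrix $H$ with characteristic polynomial proportional to $(\lambda z+1)(\lambda z^2+z+2p^2+2q^2)$. It is Hurwitz at the minimiser. One Hermitian Lyapunov function therefore works for all complex $(p,q)$ nearby, and gives the decay as long as $(p,q)$ stays there. Since $(\dot p,\dot q)$ is part of $\zeta$, it stays there forever when $|\zeta(0)|$ is small. The limit point is a uniform limit of holomorphic functions of the complex initial state and target. ∎

**Lemma 2.** *From (2), we have $|\Delta(t)-\Delta(0)|\le2\lambda E(0)$, and the flow converges to the origin or to a minimiser.*

*Proof.* As in Papazov et al. (2024), $\lambda\ddot\Delta+\dot\Delta=2\lambda(\dot u^2-\dot v^2)$. Hence
$$\Delta(t)-\Delta(0)=2\lambda\int_0^t(1-e^{-(t-s)/\lambda})(\dot u^2-\dot v^2)\,ds,$$
and the energy identity gives the bound. Both $\Delta$ and $\theta$ are bounded, so the trajectory is bounded. By LaSalle's principle, its limit points are equilibria of equal energy. The equilibria are the origin, with energy $y^2/2$, and the minimisers, to which Lemma 1 applies. ∎

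We use two standard perturbation facts.

**(G)** Suppose $\|e^{tA}\|\le C$ for $t\ge0$ and $\int\|B(t)\|dt\le C$. Then the forward propagator of $\dot z=(A+B(t))z$ is bounded. Changing $B$ by $\epsilon\le1$ in $L^1$ changes the propagator by $O(\epsilon)$. This follows from variation of constants and Grönwall's inequality.

**(S)** Let $\bar z$ solve $\dot z=f(t,z)$ on an interval of length at most $T$. Suppose that the linearisation along $\bar z$ has a bounded propagator, and that $\partial_z^2f$ is bounded within distance $1$ of $\bar z$. Let $z$ start within $O(e^{-cT})$ of $\bar z$ and solve the same equation, up to a forcing which is $O(e^{-cT})$ while $|z-\bar z|\le1$. Then $|z-\bar z|=O(Te^{-cT})$ throughout, for large $T$. Indeed, by variation of constants, the running maximum $m$ of the error satisfies $m\le CT(e^{-cT}+m^2)$ while $m\le1$, and $m$ is continuous.

## B Continuous-Time Theorems

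### B.1 Passage near the Saddle

Let $D$ be the damage at (2), so that $\log(1/\delta)=D+O(1)$ for large $D$. Estimates in B.1 and B.2 are uniform in $y_0,y\in[a,b]$. With $P=(p,\dot p)$ and $Q=(q,\dot q)$, system (1) reads
$$\dot P=(A_+-\theta J)P,\qquad\dot Q=(A_-+\theta J)Q,\tag{3}$$
where
$$A_\pm=\begin{pmatrix}0&1\\ \pm y/\lambda&-1/\lambda\end{pmatrix},\qquad J=\begin{pmatrix}0&0\\1/\lambda&0\end{pmatrix}.$$
The eigenvalues of $A_+$ are $r$ and $-r-1/\lambda$. The largest real part of an eigenvalue of $A_-$ is $-\rho$, where $\rho=\kappa(\lambda y)r$.

**Entry Orbit.** Let $\bar Q=(\bar q,\dot{\bar q})$ solve (3) with $p\equiv0$ from $(\sqrt{y_0},0)$. The origin is the only equilibrium of this subsystem and $A_-$ is Hurwitz, so $\bar Q\to0$ exponentially.

Let $\bar P$ solve $\dot{\bar P}=(A_++\bar q^2J)\bar P$ from $(1,0)$. By (G), $e^{-rt}\bar P$ is bounded. The matrix $A_+-r$ has kernel spanned by $(1,r)$ and one negative eigenvalue, so
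$$e^{-rt}\bar P(t)=\sigma\,(1,r)+O(e^{-ct})$$
for some $\sigma=\sigma(y_0,y)$. The off-diagonal coefficients are nonnegative, so comparison with the case $\bar q=0$ gives $\sigma\ge(r+1/\lambda)/(2r+1/\lambda)\ge1/2$.

**Exit Orbit.** Let $P^*=(p^*,\dot p^*)$ be the solution with $q\equiv0$ on the unstable manifold of the origin, normalised by
$$e^{-rs}P^*(s)=(1,r)+O(e^{2rs})\quad\text{as }s\to-\infty.$$
For very negative $s$, it is a convergent power series in $e^{rs}$, analytic in $y$. Its energy is below $y^2/2$. Hence $p^*$ stays positive, and $P^*(s)\to(\sqrt y,0)$ exponentially as $s\to\infty$.

Define $T$ by $\sigma\delta e^{rT}=1$, so that $T=D/r+O(1)$. Set $\theta^{\rm ref}(t)=-\bar q(t)^2$ for $t\le T/2$ and $\theta^{\rm ref}(t)=p^*(t-T)^2$ for $t>T/2$.

**Lemma 3.** *For large $D$, the flow converges to a minimiser, and*
$$\sup_{t\ge0}|\theta-\theta^{\rm ref}|+\int_0^\infty|\theta-\theta^{\rm ref}|\,dt\le e^{-cT}.$$

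*Proof.* We apply (S) three times, decreasing $c$ as needed.

On $[0,T/2]$, take $z=(e^{-rt}P/\delta,Q)$ and $\bar z=(e^{-rt}\bar P,\bar Q)$. The reference solves the system with $\theta$ replaced by $-q^2$. The omitted terms carry a factor $p^2=O(\delta^2e^{rT})=O(e^{-rT})$, and the initial error is $O(\delta^2)$. The linearisation is $\mathrm{diag}(A_+-r,A_-)+O(|\bar q|)$, so its propagator is bounded by (G).

On $[T/2,T]$, put $s=t-T$ and take $z=(e^{-rs}P,Q)$ and $\bar z=(e^{-rs}P^*(s),0)$. By the first step and the definition of $T$, both start at $((1,r),0)+O(e^{-cT})$. There is no forcing, and the linearisation is $\mathrm{diag}(A_+-r,A_-)+O(e^{2rs})$.

On $[T,2T]$, take $z=(P,Q)$ and $\bar z=(P^*(s),0)$. The linearisation is within $O(e^{-cs})$ of the system $\lambda\ddot p+\dot p+2yp=0$, $\lambda\ddot q+\dot q=0$, whose propagator is bounded.

At time $2T$, the state is within $O(e^{-cT})$ of the minimiser $(p,q)=(\sqrt y,0)$. Lemma 1 handles the remaining times. ∎

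### B.2 Proof of Theorem 1

**Part (i).** By Lemma 3, the fitting time is $T+O(1)$, and
$$\int_0^T|\theta|\,dt+\int_T^\infty|\theta-y|\,dt\le C.\tag{4}$$
Fix a small $\xi'>0$. Apply (G) on $[0,T]$ to $e^{(\rho-\xi')t}Q$, with $A=A_-+\rho-\xi'$. Then apply it on $[T,\infty)$ to $Q$, with $A=A_-+yJ$, whose eigenvalues are $0$ and $-1/\lambda$. This gives $|q_\infty|\le Ce^{-(\rho-\xi')T}$.

Since $p_\infty^2=y+q_\infty^2$, the new damage is
$$D'=\log(1/|q_\infty|)+O(1)\ge(\rho-\xi')D/r-C.$$
Taking $\xi'$ small and $D_*$ large proves (i).

**Part (ii) for $\lambda b\le1/8$.** Here $|y-\theta|\le1/(4\lambda)$. The ratio $z=\dot q/q$ starts at $0$ and solves $\lambda\dot z=-\lambda z^2-z-(y-\theta)$. Hence it stays bounded, with $z\ge-1/(2\lambda)$. The equation can be written in two ways:
$$\frac d{dt}(z+\rho)=-\Big(z+\frac1\lambda-\rho\Big)(z+\rho)+\frac\theta\lambda,\qquad\dot z=-\Big(z+\frac1\lambda\Big)z+\frac{\theta-y}\lambda .$$
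Both damping coefficients are at least $1/(2\lambda)-\rho\ge1/(2\sqrt2\lambda)$. By (4), $\int_0^T|z+\rho|+\int_T^\infty|z|\le C$. Therefore $\log q_\infty=-\rho T+O(1)$ and $D'=\kappa D+O(1)$.

**Part (ii) for $\lambda a>1/4$.** Now $A_-$ has eigenvalues $-\rho\pm i\omega$, with $\omega=\sqrt{4\lambda y-1}/(2\lambda)$. The group
$$e^{t(A_-+\rho)}=\cos(\omega t)I+\omega^{-1}\sin(\omega t)(A_-+\rho)$$
is bounded for all real $t$. Let $U(s,s')$ be the propagator of $A_-+p^*(s)^2J$, and define
$$X_{\rm in}=\lim_{n\to\infty}e^{-nA_-}\bar Q(n),\qquad\Omega=\lim_{n\to\infty}U(0,-n)e^{-nA_-},\qquad X_{\rm out}=\lim_{n\to\infty}(1,0)\,U(n,0).$$

As functions of $n$, the first two expressions solve linear equations with exponentially decaying coefficients, because $e^{-tA_-}Je^{tA_-}$ is bounded. They converge exponentially, $X_{\rm in}\neq0$, and $\Omega$ is invertible. The third converges exponentially because $p^{*2}-y$ decays exponentially. It is nonzero because, by (G), $\lim_n(1,0)U(n,s)$ is close to $(1,\lambda)$ for large $s$.

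Apply Lemma 3 and (G) to $e^{\rho t}Q$ on $[0,T/2]$ and $[T/2,T]$, and then to $e^{\rho T}Q$ on $[T,\infty)$. We obtain
$$e^{\rho T}q_\infty=X_{\rm out}\,\Omega\,e^{T(A_-+\rho)}X_{\rm in}+O(e^{-cT})=\mathrm{Re}(Ze^{i\omega T})+O(e^{-cT}),\tag{5}$$
where $Z=X_{\rm out}\Omega\,(I-i(A_-+\rho)/\omega)X_{\rm in}$. The matrix $A_-$ has no real eigenvector, so $X_{\rm in}$ and $(A_-+\rho)X_{\rm in}$ are independent. Thus $Z\ne0$.

Each of $\sigma,X_{\rm in},\Omega,X_{\rm out}$ is approximated within $Ce^{-cn}$ by its finite-horizon version. By Grönwall's inequality, that version is $Ce^{Cn}$-Lipschitz in $(y_0,y)$. Optimising over $n$ shows that all four are Hölder continuous, with some exponent $h\in(0,1]$. By the definition of $T$,
$$Ze^{i\omega T}=\tilde Z(y)\,e^{i\chi(y)\log(1/\delta)},\qquad\chi=\omega/r,\qquad\tilde Z=Z\sigma^{-i\chi}.$$
Here $\tilde Z$ is $h$-Hölder and bounded away from zero, and $\delta$ does not depend on $y$. With $x=4\lambda y$,
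$$\frac{d\log\chi}{dx}=\frac{2-\sqrt{x+1}}{2(x-1)(x+1-\sqrt{x+1})}.$$
So $\chi'$ vanishes only at $y=3/(4\lambda)$, and this zero is simple.

Discard the $y$ within $D^{-h/2}$ of that point, and split the rest of $[a,b]$ into $O(D)$ intervals of length at most $1/D$. On each interval, $\tilde Z$ is constant up to $O(D^{-h})$. The phase $\chi\log(1/\delta)$ is monotone there, varies by $O(1)$, and has derivative at least $cD^{1-h/2}$ in absolute value. Hence $|\mathrm{Re}(Ze^{i\omega T})|\le D^{-h}$ on a subset of the interval of measure $O(D^{-1-h/2})$.

Outside a set of total measure $O(D^{-h/2})$, (5) therefore gives $|q_\infty|\ge\frac12D^{-h}e^{-\rho T}$. This means $D'\le\kappa D+O(\log D)$. ∎

### B.3 Exact Collapse Has Probability Zero

Theorem 1 concerns large damage. The next lemma covers every starting point.

**Lemma 4.** *Fix any start (2). For all but countably many $y>1/(4\lambda)$, the flow converges to a minimiser with $\Delta\ne0$.*

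*Proof.* Let $\Sigma$ be the set of $y>0$ for which the flow converges to the origin. It is closed in $(0,\infty)$ by Lemmas 1 and 2.

*Step 1: large $y$ are not in $\Sigma$.* While $p\le\sqrt y/2$, we have $\lambda\ddot p+\dot p\ge\frac34yp$, so $p$ increases until it reaches $\sqrt y/2$. On $[\sqrt y/4,\sqrt y/2]$ the right side is at least $\frac3{16}y^{3/2}$, so $p$ crosses this interval in time $O(y^{-1/2})$. By Cauchy–Schwarz, $\int\dot p^2\ge cy^{3/2}$. But $E(0)-y^2/2=O(y)$, so the energy falls below that of the origin.

*Step 2: $\Sigma$ is discrete.* Let $y^*\in\Sigma$. The origin is hyperbolic, with one unstable direction. The analytic stable manifold theorem gives a neighbourhood $\mathcal U$ of the origin and an analytic function $\Psi(P,Q,y)$, defined near $(0,0,y^*)$, with two properties. States with $\Psi=0$ converge to the origin, and states whose forward orbit stays in $\mathcal U$ have $\Psi=0$.

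Take $t'$ large, and then $y\in\Sigma$ close to $y^*$. The remaining dissipation $2\int_{t'}^\infty(\dot p^2+\dot q^2)=E(t')-y^2/2$ is as small as we like. By Lemma 2 and (1), the first three derivatives of the trajectory are uniformly bounded. Hence the velocity and the acceleration are uniformly small on $[t',\infty)$, and so are the right sides of (1). The origin is an isolated zero of these, so the orbit stays in $\mathcal U$.

Near $y^*$, the set $\Sigma$ is thus the zero set of the analytic function $y\mapsto\Psi(P(t'),Q(t'),y)$. The accumulation points of $\Sigma$ therefore form an open and closed subset of $(0,\infty)$. By Step 1, this subset is empty.

*Step 3: $q_\infty$ has isolated zeros.* Let $I$ be a component of $(1/(4\lambda),\infty)\setminus\Sigma$. On $I$, we have $p_\infty\ne0$, and $q_\infty$ is analytic by Lemma 1. Suppose that $q_\infty\equiv0$ on $I$.

All zeros of $t\mapsto q(t)$ are simple, since $Q$ solves a linear equation and $Q(0)\ne0$. Choose $t'$, locally uniformly in $y$, so that $\epsilon=\int_{t'}^\infty|\theta-y|$ is small. If $q(t'')=0$ for some $t''\ge t'$, then (G) gives $q_\infty=\dot q(t'')(\lambda+O(\epsilon))\ne0$. So all zeros lie in $(0,t')$. Their number is finite and locally constant in $y$, hence constant on $I$.

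However, this number diverges at the right endpoint of $I$:

- If the endpoint belongs to $\Sigma$, then as $y$ approaches it, the orbit spends arbitrarily long near the origin. There $y-\theta$ exceeds $1/(4\lambda)$ by a fixed amount, and Sturm comparison gives arbitrarily many zeros.
- If the endpoint is $+\infty$, we use $p(t)\le\delta e^{C\sqrt y\,t}$, which holds while $p$ increases. It shows that $p\le\sqrt y/2$ for a time at least $c\log(y)/\sqrt y$. During this time $y-\theta\ge3y/4$, so Sturm comparison gives a zero in every interval of length $C/\sqrt y$.

This is a contradiction. ∎

### B.4 Proof of Theorem 2

Write $\kappa_j=\kappa(\lambda y_j)$.

**Part (i).** Apply Theorem 1 with $\xi=\Gamma/2$. The walk $\sum_{j\le n}(\log\kappa_j-\Gamma/2)$ tends to $+\infty$ almost surely. With probability tending to $1$ as $D_0\to\infty$, it never falls below $-\log(D_0/D_*)$. On this event, induction gives $D_j\ge D_*$ for all $j$, and $D_j\to\infty$.

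If some $D_j$ is infinite, there is nothing to prove. Otherwise, Theorem 1 eventually applies with any $\xi>0$. The law of large numbers gives $\liminf j^{-1}\log D_j\ge\Gamma$, and $t_{j+1}\ge D_j/r(b)-C$.

If $\lambda b<3/4$, take instead $\xi<\min_{y\in[a,b]}\log\kappa(\lambda y)$. Every task then multiplies the damage by at least a fixed factor greater than $1$.

**Part (ii), Speed of Recovery.** Apply Theorem 1 with $\xi=|\Gamma|/4$. By enlarging $C$, we may assume that $B$ is large. Call task $j$ *bad* if the upper bound of Theorem 1(ii) fails. When $D_{j-1}\ge B$, this has conditional probability at most $CD_{j-1}^{-\alpha}$, for a fixed $\alpha>0$. Let $N$ be the first $j$ such that $D_j<B$ or task $j$ is bad.

By Jensen's inequality, $\mathbb E(e^\xi\kappa_j)^{-\alpha}\ge e^{3\alpha|\Gamma|/4}>1$. So on $\{j<N\}$,
$$\mathbb E[D_{j+1}^{-\alpha}\mid\text{past}]\ge\big(e^{3\alpha|\Gamma|/4}-CB^{-\alpha}\big)D_j^{-\alpha}\ge(1+c)D_j^{-\alpha}.$$
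Theorem 1(i) gives $D_j\ge cB$ for all $j\le N$. Summing the displayed inequality yields $\mathbb E\sum_{j<N}D_j^{-\alpha}\le CB^{-\alpha}$. Hence the probability of stopping at a bad task is at most $CB^{-\alpha}$.

Let $n=\lceil2\log(D_0)/|\Gamma|\rceil$. If $N>n$, then $0\le\log D_n\le\log D_0+\sum_{j\le n}(\log\kappa_j+\xi)$. This forces $\sum_{j\le n}(\log\kappa_j-\Gamma)\ge n|\Gamma|/4$. By Hoeffding's inequality, that event has probability at most $e^{-cn}\le B^{-c'}$ for some $c'>0$. The first claim follows.

**Part (ii), Returns to Fast Learning.** By Lemma 4, almost surely all $D_j$ and $t_j$ are finite. Fix $B$ so that the recovery probability is at least $1/2$ from every state. By Lévy's zero–one law, $D_j<B$ infinitely often. By the conditional Borel–Cantelli lemma, it remains to show that from every state with $D<B$, the next fitting time is at most some $t_*$ with probability at least some $c>0$.

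The states with $e^{-B}\le|\Delta|\le1+4\lambda b^2$ and $y_0\in[a,b]$ form a compact set. For each of them, Lemma 4 gives a target in the support of $y_1$ for which the flow reaches a minimiser. By Lemma 1, the fitting time is bounded for nearby states and targets. A finite cover gives $t_*$ and $c$.

If $|\Delta(0)|>1+4\lambda b^2$, Lemma 2 gives $|\Delta|\ge1$ throughout. Exchanging $u$ and $v$ if necessary, we have $|u|\ge1$. With $g=\theta-y$,
$$\frac d{dt}\Big(\frac{\lambda\dot vg}{u}\Big)=-g^2-\frac{\dot vg}u+\lambda\dot v^2+\frac{\lambda y\dot u\dot v}{u^2}\le-\frac{g^2}2+C(\dot u^2+\dot v^2).$$
Integrating and using the energy identity gives $\int_0^\infty E\le C$. Since $E$ decreases, $E(t)\le C/t$. The fitting time is therefore bounded for all these states and all targets. ∎

## C Discrete-Time Results

### C.1 Erosion of the Imbalance

Fix a coordinate $i$ and layers $l<m$. The quantities $x^\pm=u^m_i\pm u^l_i$ satisfy
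$$x^\pm_{k+1}=(1+\beta\mp\gamma h_k)x_k^\pm-\beta x^\pm_{k-1},\qquad h_k=\partial_i\mathcal L(\theta_k)\prod_{n\ne l,m}u^n_{k,i},$$
where $\mathcal L$ is the current loss. The imbalance of this pair is $\Delta_k=x_k^+x_k^-$, with $\Delta_0>0$.

**Lemma 5.** *Suppose $\lambda G\le1/4$. As long as $|h_k|\le G$, the numbers $x^\pm_k$ keep their signs, and $z_k^\pm=\log(x_k^\pm/x_{k-1}^\pm)$ satisfies $|z_k^\pm|\le4\eta G\le1$. Moreover, $\Delta_k$ is nonincreasing, and*
$$\Delta_k\le e^{2-V_k}\Delta_0,\qquad\text{where }V_k=\frac1{3(1-\beta)}\sum_{n=1}^k\big((z_n^+)^2+(z_n^-)^2\big).$$

*Proof.* The ratio $\pi_k=x^\pm_k/x^\pm_{k-1}$ satisfies $\pi_0=1$ and $\pi_{k+1}-1=\beta(\pi_k-1)/\pi_k\mp\gamma h_k$. Put $\epsilon=2\eta G\le(1-\beta)/2$. If $|\pi_k-1|\le\epsilon$, then
$$|\pi_{k+1}-1|\le\frac{\beta\epsilon}{1-\epsilon}+\frac{(1-\beta)\epsilon}2\le\epsilon,$$
because $\epsilon(1+\beta)\le1-\beta$. This proves the first two claims.

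Let $\phi(z)=e^z-1-z$, so that $z^2/3\le\phi(z)\le z^2$ for $|z|\le1$. Following Papazov et al. (2024), we rewrite the recursion as
$$z^\pm_{k+1}=\beta z_k^\pm\mp\gamma h_k-e_k^\pm,\qquad e_k^\pm=\phi(z^\pm_{k+1})+\beta\phi(-z_k^\pm)\ge0.\tag{6}$$
Then $s_k=\log(\Delta_{k-1}/\Delta_k)$ satisfies $s_0=0$ and $s_{k+1}=\beta s_k+e_k^++e_k^-$, so $s_k\ge0$. Summing gives
$$(1-\beta)\log\frac{\Delta_0}{\Delta_k}+\beta s_k=\sum_{n<k}(e_n^++e_n^-)\ge(1-\beta)V_k.$$
Finally, $s_k/(1-\beta)\le8\lambda G\le2$. ∎

**Lemma 6.** *There are $R,G,\lambda_0$ such that, for $\lambda\le\lambda_0$ and any sequence of tasks of any durations, $\|w_k\|\le R$ for all $k$ and Lemma 5 applies to every pair at all times. Moreover,*
$$\|w_{k+1}-w_k\|+\|\theta_{k+1}-\theta_k\|\le C\eta.\tag{7}$$

*Proof.* Consider weights whose imbalances are no larger in absolute value than those of $w_0$. They satisfy $(u^l_i)^2\le|\theta_i|^{2/L}+\|w_0\|^2$. Also,
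$$\langle w,\nabla F(w)\rangle=L\langle\theta,\nabla\mathcal L(\theta)\rangle\ge L\big(\mu\|\theta\|^2-Mb\sqrt d\,\|\theta\|\big).$$
So there is $R_0\ge\|w_0\|$ such that $\langle w,\nabla F(w)\rangle\ge1$ for all such weights with $\|w\|\ge R_0$. Set $R=R_0+3$. Let $G$ bound $\|\nabla F\|$ and all the $|h|$ on the ball of radius $R$, for all tasks. Require $\lambda_0G\le1/16$ and $\lambda_0G^2\le2/3$.

Suppose that $w_0,\dots,w_k$ lie in the ball. Then Lemma 5 applies up to that time, and $\|w_{n+1}-w_n\|\le\eta G$ for $n\le k$. The points $\hat w_n=w_n+\frac\beta{1-\beta}(w_n-w_{n-1})$ satisfy $\hat w_{n+1}=\hat w_n-\eta\nabla F(w_n)$, and $\|\hat w_n-w_n\|\le\lambda G\le1$ for $n\le k+1$.

If $\|\hat w_n\|\ge R_0+1$, then, using $\eta\le\lambda$,
$$\|\hat w_{n+1}\|^2-\|\hat w_n\|^2\le\eta(-2+3\lambda G^2)\le0.$$
Otherwise, $\|\hat w_{n+1}\|\le R_0+2$. It follows that $\|\hat w_{k+1}\|\le R_0+2$ and $\|w_{k+1}\|\le R$. This closes the induction, and (7) follows because $\theta$ is Lipschitz on the ball. ∎

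In particular, the ordering $|u_i^1|<\dots<|u^L_i|$ is preserved, and only $u_i^1$ can change sign. For a pair $(1,m)$, put $\Lambda_k=\log(x_k^+/x_k^-)$. Then
$$u^1_iu^m_i=\tfrac12\Delta\sinh\Lambda,\qquad|u_i^m|=\sqrt\Delta\cosh(\Lambda/2),\qquad\Lambda_k-\Lambda_{k-1}=z_k^+-z_k^-.\tag{8}$$

**Lemma 7.** *Fix $h_*>0$ and then any sufficiently small $\ell>0$. After decreasing $\lambda_0$, the following holds with $n=\lfloor\ell/\eta\rfloor$. If steps $k,\dots,k+n-1$ belong to one task and a pair has $|h_k|\ge h_*$, then $V_{k+n}-V_k\ge c\lambda$ for that pair.*

We call such a run of $n$ steps a *block*.

*Proof.* Within a task, $h$ is a Lipschitz function of $w$. By (7), for small $\ell$, it keeps its sign and satisfies $|h|\ge h_*/2$ throughout the block. Sum (6) over the block and divide by $\gamma n$. Since $|z^+|\le4\eta G$ and $e^+\le32\eta^2G^2$, we get
$$\frac{h_*}2\le\frac1{\eta n}\sum_{j=k+1}^{k+n}|z_j^+|+\frac{8G\lambda}{\eta n}+32G^2\lambda .$$
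For small $\lambda_0$, we have $\eta n\ge\ell/2$, and the last two terms add up to at most $h_*/4$. Cauchy–Schwarz then gives $\sum(z_j^+)^2\ge n\eta^2h_*^2/16$. Hence $V_{k+n}-V_k\ge\ell h_*^2\lambda/96$. ∎

### C.2 Proof of Theorem 3

For each coordinate, consider the pair $(1,L)$. Let $S_N$ be the sum of the $d$ corresponding values of $V$ at the start of round $N$. By (7), a fitted reversal after a fitted task takes at least $c/\eta$ steps.

**Depth Two.** Choose a coordinate $i$ with $V\ge S_N/d$, and a task of round $N$ which reverses it. By symmetry, assume that $\theta_i\le-a/2$ at the start of this task. Let $m$ be the number of steps until $\theta_i$ first reaches $a/2$.

Recall that $4\theta_i=(x^+)^2-(x^-)^2$. At the start of the task, $|x^-|\ge\sqrt{2a}$, so Lemma 5 gives $|x^+|\le Ce^{-S_N/d}$. After $m$ steps, $|x^+|\ge\sqrt{2a}$. Therefore $4\eta Gm\ge S_N/d-C$. Together with $\eta m\ge c$, this yields
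$$\eta m\ge c_1(1+S_N)\tag{9}$$
for a constant $c_1>0$.

During these $m$ steps, strong convexity gives $\|\nabla\mathcal L\|_\infty\ge h_*:=\mu a/(2\sqrt d)$. Choose $\ell\le c_1$ in Lemma 7. The $m$ steps then contain at least $(1+S_N)/2$ disjoint blocks, and each block increases $V$ by at least $c\lambda$ in some coordinate. Hence
$$1+S_{N+1}\ge(1+c\lambda)(1+S_N).$$
Iterating this inequality over the rounds and using (9) proves the claim.

**Depth at Least Three.** At the start of a reversing task, $|\theta_i|\ge a/2$ for all $i$, so every weight has absolute value at least $a/(2R^{L-1})$. Also, $\|\nabla\mathcal L\|_\infty\ge\mu a/\sqrt d$. Thus some coordinate has $|h|\ge h_*$ for a fixed $h_*>0$. For small $\ell$, the task begins with a complete block. Lemma 7 gives $S_N\ge c\lambda(N-1)$.

Consequently, some coordinate $i$ has $\Delta\le Ce^{-c\lambda N}$ throughout round $N$. When this coordinate is reversed, there is a step $k$ with $\Lambda_{k-1}\Lambda_k\le0$, and so $|\Lambda_k|\le2$. By (8), all its weights at time $k$ are at most $\nu:=Ce^{-c\lambda N}$ in absolute value, with new constants. By the ratio bound in Lemma 5, their latest increments are at most $8\eta G\nu$.

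While these weights remain below $2\nu$, their gradients are at most $C\nu^{L-1}$. After $m$ further steps, each has therefore moved by at most
$$8\lambda G\nu+C\eta m\nu^{L-1}\le\frac\nu2+C\eta m\nu^{L-1}.$$
If $(2\nu)^L<a/2$, fitting the task requires some weight to exceed $2\nu$. This takes at least $(c/\eta)\nu^{-(L-2)}$ steps, which proves the claim. Otherwise $\lambda N$ is bounded, and the lower bound $c/\eta$ suffices. ∎

### C.3 Proof of Theorem 4

Fix a coordinate $i$ and consider the pair $(1,2)$. If $\theta_{k,i}\theta_{k+\tau,i}\le0$, then $\Lambda_k\Lambda_{k+\tau}\le0$. By (8),
$$|\theta_{k+\tau,i}|\le R^{L-2}\Delta_k\sinh\Big(\sum_{n=k+1}^{k+\tau}\big(|z_n^+|+|z_n^-|\big)\Big).$$

The right side tends to zero as $k\to\infty$. If $V_k\to\infty$, then $\Delta_k\to0$ while the sum is at most $2\tau$. If $V_k$ is bounded, then $z_k^\pm\to0$ while $\Delta_k\le\Delta_0$.

A fitted task ends with $|\theta_i|\ge a/2$ and with the signs of its target. From some task onwards, fitting therefore requires the target's sign vector to equal that of the predictor at the start of the task. For uniform signs, this event has conditional probability at most $2^{-d}$. The strong law for bounded martingale differences completes the proof. ∎
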